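\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=\textup{(\roman*)},itemsep=1pt,topsep=2pt}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem*{openprob}{Open Problem}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\CC}{\mathcal C}
\newcommand{\SC}{\mathcal S}
\newcommand{\AS}{\mathcal A}
\newcommand{\FF}{\mathcal F}
\newcommand{\bPi}{\mathbf\Pi}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\reli}{ri}
\DeclareMathOperator{\sri}{sri}
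\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title{On Detecting Strict Convexity from the Subdifferential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Strict monotonicity of the subdifferential characterizes almost strict convexity, but not strict convexity. We determine what is needed for the latter. In a Hilbert space, a convex function is strictly convex if and only if its proximal mappings shorten distances in its domain to first order in the parameter. Strict monotonicity suffices precisely on those domains whose points are all extreme or in the strong relative interior. For every effective domain in $\RR^n$ we find the exact descriptive complexity of strict convexity: it is complete $G_\delta$, complete $F_{\sigma\delta}$, or complete coanalytic, according as the domain has no, countably many, or uncountably many proper faces of positive dimension. With the domain left free, these cases correspond to $n=1$, $n=2$, and $n\geq3$. From dimension three on, no Borel condition on the subdifferential, conjugate, or proximal mapping characterizes strict convexity, even among smooth Legendre functions.
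\end{abstract}

\section{Introduction}

In what follows, $\HH$ denotes a real Hilbert space and $\Gamma_0(\HH)$ the set of proper, lsc, convex functions on it. A function $f\in\Gamma_0(\HH)$ is \emph{almost strictly convex} if it is strictly convex on each segment in $\dom\partial f$. Bauschke, Luo, and Wang \cite{BLW}, extending results of Rockafellar and Wets \cite{RW}, proved that this property is equivalent to strict monotonicity of $\partial f$, to single-valuedness of $\partial f^*$ on its domain, and to strict nonexpansiveness of the proximal mapping. Strict convexity itself is less accessible. An example of Rockafellar \cite[page~253]{Rock} shows that strict monotonicity is too weak in $\RR^2$, and \cite[Corollary~5.9, Theorem~5.11]{BLW} restore the equivalence when $\dom f=\dom\partial f$, for instance when $\dom f$ is open. Still, $\partial f$ determines $f$ up to a constant, so some other criterion might work. This suggests a question.
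\begin{quote}
\emph{For which sets $D$ can strict convexity of a function with domain $D$ be detected from its subdifferential, conjugate, or proximal mappings, and how complicated must the criterion be?}
\end{quote}

For $f\in\Gamma_0(\HH)$ with $\dom f=D$, we compare three statements:
\begin{enumerate}[(a)]
\item $f$ is strictly convex.
\item $\liminf_{\lambda\downarrow0}\lambda^{-1}\big(\|x-y\|-\|\Prox_\lambda f(x)-\Prox_\lambda f(y)\|\big)>0$ for all distinct $x,y\in D$.
\item $\partial f$ is strictly monotone.
\end{enumerate}
Our answer has three parts. First, (a)$\Leftrightarrow$(b) always holds. Second, we identify the domains $D$ for which (a)$\Leftrightarrow$(c). The third and main part concerns all possible criteria at once. For a domain $D\subseteq\RR^n$ with more than one point, we prove the following trichotomy, in the topology of epi-convergence.
\begin{center}
\begin{tabular}{lll}
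\hline
Proper faces of dimension $\geq1$ & Example & Strict convexity is\\
\hline
none & ball & complete $G_\delta$\\
at least one, countably many & cube & complete $F_{\sigma\delta}$\\
uncountably many & solid cylinder & complete coanalytic\\
\hline
\end{tabular}
\end{center}
Almost strict convexity, in contrast, is a $G_\delta$ property in every finite dimension. The last row means that no countable combination of inequalities between values of $f$, $f^*$, the Moreau envelopes, or the proximal mappings can express strict convexity. This remains so when the conjugate is finite and $C^\infty$ with positive definite Hessian.

The closest earlier result on strict convexity over a whole effective domain, beyond \cite{BLW}, seems to be that of Vysotsky \cite{Vys}. He characterizes the strictly convex Cram\'er rate functions by a recursion over faces of positive probability. Our results show that no Borel criterion covers all Legendre functions. In infinite-dimensional separable Banach spaces, several classes of rotund norms are known to be coanalytic and non-Borel (Kaufman \cite{Kau}, Bossard \cite{Bos}), and the Fr\'echet differentiable convex functions are non-Borel too (Yahdi \cite{Yah}). Those results concern continuous functions and need infinite dimension, since a finite convex function on $\RR^n$ is strictly convex as soon as it is almost strictly convex. We use the same standard coding by trees. Here, however, the complexity comes from the freedom in the boundary values of convex functions on nonpolyhedral sets, a phenomenon familiar from Gale, Klee, and Rockafellar \cite{GKR}. Our smoothing step is the patching method of Richberg \cite{Ric} and Greene and Wu \cite{GW}, with a parameter.

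Section~\ref{s:prox} proves (a)$\Leftrightarrow$(b), and Section~\ref{s:domains} settles when (a)$\Leftrightarrow$(c). The trichotomy occupies Section~\ref{s:main}. Section~\ref{s:legendre} transfers it to smooth Legendre functions, and Section~\ref{s:persp} draws consequences and poses a problem. We first collect the definitions and known results that we use.

\subsection{Convex functions and their domains}

A \emph{domain} is a set of the form $D=\dom f_0$ with $f_0\in\Gamma_0(\HH)$. It need not be open or closed. We put
\[
\Gamma(D):=\{f\in\Gamma_0(\HH)\mid \dom f=D\},\qquad
\SC(D):=\{f\in\Gamma(D)\mid f\text{ is strictly convex}\}.
\]
A \emph{segment} is a set $[x,y]$ with $x\neq y$. It is \emph{flat} for $f$ if $f$ is finite and affine on it. For distinct $x,y\in\dom f$, this happens exactly when the nonnegative number
\[
\Delta_f(x,y):=f(x)+f(y)-2f\big(\tfrac{x+y}{2}\big)
\]
vanishes. Thus $f$ is strictly convex if and only if it has no flat segment, and almost strictly convex if and only if it has none inside $\dom\partial f$. We often use that a segment which is flat for a sum or convergent series of convex functions is flat for each term.

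\begin{fact}[{\cite[Theorems~5.3 and 7.15, Lemma~4.3, Theorem~3.1]{BLW}}]\label{f:blw}
Let $f\in\Gamma_0(\HH)$.
\begin{enumerate}
\item\label{f:blw1} $f$ is almost strictly convex $\Leftrightarrow$ $\partial f$ is strictly monotone $\Leftrightarrow$ the Moreau envelope $e_1f$ is strictly convex.
\item\label{f:blw2} If $[x,y]$ is flat for $f$, then $\partial f$ is constant on $\left]x,y\right[$.
\item\label{f:blw3} If $\HH=\RR$, then almost strict convexity and strict convexity coincide.
\end{enumerate}
\end{fact}

\begin{fact}[{\cite[Section~18]{Rock}}]\label{f:faces}
Let $D\subseteq\RR^n$ be convex. The relative interiors of its nonempty faces partition $D$, and every relatively open convex subset of $D$ lies in one of them. Let $F$ be a face. Then $F=D\cap\aff F$. If $F$ meets the relative interior of a face $G\neq F$, then $\dim G<\dim F$. If a convex combination of points of $D$ with positive weights lies in $F$, then all these points lie in $F$.
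\end{fact}

\subsection{Epi-convergence and complete sets}

We give $\Gamma_0(\RR^n)$ and its subsets the topology of epi-convergence. Thus $f_k\to f$ means that, for each $x$, one has $\liminf f_k(x_k)\geq f(x)$ for every sequence $x_k\to x$, and $f_k(x_k)\to f(x)$ for some such sequence. In particular, $(f,x)\mapsto f(x)$ is lsc.

\begin{fact}[{\cite[Theorems~7.17, 7.37, 11.34]{RW}, \cite[Section~3]{PW}}]\label{f:epi}\
\begin{enumerate}
\item\label{f:epi1} $\Gamma_0(\RR^n)$ is a Polish space, and $f_k\to f$ if and only if $e_1f_k\to e_1f$ uniformly on bounded sets. The map $f\mapsto f^*$ is a homeomorphism.
\item\label{f:epi2} Within $\Gamma(D)$, convergence is equivalent to pointwise convergence on any given dense subset of $\reli D$, and to uniform convergence on compact subsets of $\reli D$.
\end{enumerate}
\end{fact}
Item~\ref{f:epi2} is \cite[Theorem~7.17]{RW}, applied in $\aff D$.

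As usual, $\bPi^0_2$, $\bPi^0_3$, and $\bPi^1_1$ denote the classes of $G_\delta$, $F_{\sigma\delta}$, and coanalytic sets. Recall that a subset of a Polish space $Y$ is analytic if it is the projection of a Borel subset of $Y\times Z$ with $Z$ Polish, and coanalytic if its complement is analytic. Let $\CC:=\{0,1\}^{\NN}$ be the Cantor space.

\begin{definition}
Let $\Lambda$ be one of these three classes and let $A\subseteq X\subseteq\Gamma_0(\RR^n)$. A \emph{reduction} of $P\subseteq\CC$ to $A$ is a continuous map $\CC\to X:\alpha\mapsto f_\alpha$ such that $f_\alpha\in A\Leftrightarrow\alpha\in P$. The set $A$ is \emph{$\Lambda$-complete in $X$} if it is the intersection of $X$ with a $\Lambda$ subset of $\Gamma_0(\RR^n)$, and every $\Lambda$ subset of $\CC$ has a reduction to $A$.
\end{definition}

By \cite[Theorems~14.2 and 22.4]{Kec}, a $\bPi^0_3$-complete set is not $G_\delta$ in $X$. Likewise, a $\bPi^1_1$-complete set is not the intersection of $X$ with an analytic set, and so is not Borel in $X$. A \emph{tree} is a set of finite sequences of nonnegative integers that is closed under taking initial segments. Trees are topologized by pointwise convergence of their characteristic functions.

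\begin{fact}[{\cite[Theorems~27.1 and 35.20]{Kec}}]\label{f:dst}\
\begin{enumerate}
\item\label{f:trees} For each coanalytic $P\subseteq\CC$ there is a continuous tree-valued map $\alpha\mapsto T_\alpha$ such that $\alpha\in P$ if and only if $T_\alpha$ has no infinite branch.
\item\label{f:silver} (Silver) If a Borel equivalence relation on a Borel subset $X$ of a Polish space has uncountably many classes, then $X$ contains a homeomorphic copy of $\CC$ whose points are pairwise inequivalent.
\end{enumerate}
\end{fact}

\subsection{Notation}

For $\lambda>0$, we write $e_\lambda f(x):=\min_w\{f(w)+\|x-w\|^2/(2\lambda)\}$ and denote the minimizer by $\Prox_\lambda f(x)$. The \emph{strong relative interior} $\sri D$ consists of those $x\in D$ for which $\cone(D-x):=\bigcup_{t>0}t(D-x)$ is a closed linear subspace. In $\RR^n$ it equals $\reli D$. The function $\iota_E$ is $0$ on $E$ and $+\infty$ elsewhere, while $\mathbf 1_E$ is $1$ on $E$ and $0$ elsewhere. The greatest convex minorant of a function $p$ is $\conv p$, and $p$ is \emph{supercoercive} if $p(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. Finally, $\SC_n$ and $\AS_n$ are the sets of strictly convex and of almost strictly convex members of $\Gamma_0(\RR^n)$.

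\section{Strictly convex functions on $\HH$}\label{s:prox}

A single Moreau envelope detects almost strict convexity. Strict convexity is detected by the behavior of the envelopes as $\lambda\downarrow0$.

\begin{theorem}\label{t:prox}
For $f\in\Gamma_0(\HH)$, the following are equivalent:
\begin{enumerate}
\item\label{p1} $f$ is strictly convex.
\item\label{p2} For all distinct $x,y\in\dom f$,
$\ \liminf_{\lambda\downarrow0}\scal{x-y}{\nabla e_\lambda f(x)-\nabla e_\lambda f(y)}>0$.
\item\label{p3} For all distinct $x,y\in\dom f$,
\[
\liminf_{\lambda\downarrow0}\frac{\|x-y\|-\|\Prox_\lambda f(x)-\Prox_\lambda f(y)\|}{\lambda}>0.
\]
\item\label{p4} For all distinct $x,y\in\dom f$, the functions $f^*-\scal{x}{\cdot}$ and $f^*-\scal{y}{\cdot}$ have no common minimizing sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $e_\lambda:=e_\lambda f$, and let $s_\lambda(x,y)\geq0$ be the inner product in \ref{p2}. By \cite[Chapter~12]{BC}, $e_\lambda\to f$ pointwise as $\lambda\downarrow0$, $\nabla e_\lambda=(\Id-\Prox_\lambda f)/\lambda$, and $\Prox_\lambda f$ is firmly nonexpansive.

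``\ref{p1}$\Rightarrow$\ref{p2}'': Add the gradient inequalities for $e_\lambda$ at $x$ and at $y$, both evaluated at $(x+y)/2$. This gives $s_\lambda(x,y)\geq2\Delta_{e_\lambda}(x,y)\to2\Delta_f(x,y)>0$.

``\ref{p2}$\Rightarrow$\ref{p1}'': Let $x_0,x_1,x_2,x_3$ be consecutive, equally spaced points of a flat segment. The gradient inequalities at $x_1$ and $x_2$ give
\[
s_\lambda(x_2,x_1)\leq\big(e_\lambda(x_3)-e_\lambda(x_2)\big)-\big(e_\lambda(x_1)-e_\lambda(x_0)\big)\to0,
\]
so \ref{p2} fails.

``\ref{p2}$\Leftrightarrow$\ref{p3}'': Put $d:=x-y$ and $p:=\Prox_\lambda f(x)-\Prox_\lambda f(y)$. Then $\lambda s_\lambda(x,y)=\|d\|^2-\scal dp$ and $\|p\|^2\leq\scal dp\leq\|d\|\|p\|$. Hence
\[
\|d\|(\|d\|-\|p\|)\leq\lambda s_\lambda(x,y)\leq2\|d\|(\|d\|-\|p\|).
\]

``\ref{p1}$\Leftrightarrow$\ref{p4}'': For $z\in\dom f$, the function $G_z:=f(z)+f^*-\scal z\cdot$ has infimum $0$, because $f^{**}=f$. Since $G_x+G_y=2G_{(x+y)/2}+\Delta_f(x,y)$, we have $\inf(G_x+G_y)=\Delta_f(x,y)$. A common minimizing sequence exists exactly when this infimum is $0$.
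\end{proof}

Item~\ref{p4} is elementary and may be folklore. It is the counterpart, for minimizing sequences, of the description of essential strict convexity by tilted minimization in \cite{VH}.

\section{Domains on which strict monotonicity suffices}\label{s:domains}

Open domains have this property by \cite[Theorem~5.11]{BLW}. Here is the complete list.

\begin{theorem}\label{t:domains}
For a domain $D\subseteq\HH$, the following are equivalent:
\begin{enumerate}
\item\label{d1} Every $f\in\Gamma(D)$ with strictly monotone subdifferential is strictly convex.
\item\label{d2} Every point of $D\setminus\sri D$ is an extreme point of $D$.
\end{enumerate}
\end{theorem}

The next lemma confines flat segments to a prescribed set. It underlies all our constructions.

\begin{lemma}\label{l:h}
Let $L$ be a nonempty bounded closed convex set on which some $f_0\in\Gamma(D)$ is bounded above. Choose $R$ so that $\varphi:=\|\cdot\|^2-R^2$ is negative on $L$. Then there is $h\in\Gamma(D)$ such that $h\geq\max\{\varphi,0\}$, $h=0$ on $L$, and every flat segment of $h$ lies in $L$.
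\end{lemma}

\begin{proof}
With $\beta:=\sup f_0(L)$, set
\[
h:=\max\{f_0-\beta,0\}+\sum_{k\geq1}2^{-k}\max\{\varphi+k\dist(\cdot,L),\,0\}.
\]
Only the last assertion needs comment. Given $x\notin L$, for large $k$ the function $\varphi+k\dist(\cdot,L)$ is positive on a ball around $x$. The $k$th term is strictly convex on that ball, so no flat segment contains $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:domains}]
``\ref{d2}$\Rightarrow$\ref{d1}'': Let $f\in\Gamma(D)$ and $x\in\sri D$. On the Hilbert space $V:=\cone(D-x)$, the lsc convex function $f(x+\cdot)$ has an absorbing domain. It is therefore continuous at $0$ and has a subgradient there. As $D\subseteq x+V$, this shows $\sri D\subseteq\dom\partial f$. Under \ref{d2}, every open segment in $D$ lies in $\sri D$. So if $f$ has a flat segment, then it is not almost strictly convex, and Fact~\ref{f:blw}\ref{f:blw1} applies.

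``\ref{d1}$\Rightarrow$\ref{d2}'': Suppose that \ref{d2} fails. After a translation, $0\notin\sri D$ and $D$ contains a segment $S=[-a,a]$. Take $h$ from Lemma~\ref{l:h} with $L=S$. Put $B:=\{h\leq1\}$ and $C:=\cone D$. The set $B$ is closed and convex and contains $S$. Since $h(0)=0$, the convex cone $C$ is the increasing union of the sets $kB$, $k\geq1$. We claim that
\begin{equation}\label{e:polar}
\inf\big\{\scal vz\ \big|\ \scal v\cdot\leq1\text{ on }B,\ z\in C,\ \|z\|\leq1\big\}=-\infty.
\end{equation}
Suppose the infimum is at least $-c$, where $c>0$. By the bipolar theorem, $-z/c\in B$ whenever $z\in C$ and $\|z\|\leq1$. Thus $-C\subseteq C$, so $C$ is a linear subspace, and $B$ contains its ball of radius $1/c$. Being closed, $B$ also contains the corresponding ball of $\overline C$. Hence $C=\overline C$, contrary to $0\notin\sri D$. This proves \eqref{e:polar}.

For $k\geq1$ we now choose, recursively, an integer $m_k\geq k$ with $z_1,\dots,z_{k-1}\in m_kB$, and then, by \eqref{e:polar} and rescaling, $v_k\in\HH$ and $z_k\in C$ with $\|z_k\|\leq1$ such that
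\[
\scal{v_k}{\cdot}\leq2^{-k}\ \text{ on }m_kB,\qquad
\scal{v_k}{z_k}\leq-k-\sum_{j<k}\|v_j\|.
\]
Define
\[
g:=\sum_{k\geq1}\max\{\scal{v_k}{\cdot},-2^{-k}\},\qquad f:=h^2+g.
\]
The function $g\geq-1$ is lsc and convex. It is finite on $C$, because each point of $C$ lies in $m_kB$ for all large $k$. Hence $f\in\Gamma(D)$. On $S=-S\subseteq B$ we have $|\scal{v_k}{\cdot}|\leq2^{-k}$, so $S$ is flat for $f$. Conversely, a flat segment of $f$ is flat for $h^2$, hence for the nonnegative convex function $h$, and so it lies in $S$.

Fix $k$. For small $t>0$ we have $h(tz_k)\leq tm_{k+1}$ and
\[
\frac{g(tz_k)}{t}=\sum_{j\geq1}\max\{\scal{v_j}{z_k},-2^{-j}/t\}
\leq\sum_{j<k}\|v_j\|+\scal{v_k}{z_k}+\sum_{j>k}2^{-j}\leq1-k.
\]
Therefore $f'(0;z_k)\leq1-k$ for all $k$, which forces $\partial f(0)=\varnothing$. By Fact~\ref{f:blw}\ref{f:blw2}, $\partial f$ is empty on all of $\left]-a,a\right[$. So $f$ is almost strictly convex but not strictly convex, and \ref{d1} fails.
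\end{proof}

\begin{example}
A closed ball satisfies Theorem~\ref{t:domains}\ref{d2}. The subspace $\ell^1$ of $\ell^2$, which is the domain of $\|\cdot\|_1$, does not: it has no extreme point, and $\sri\ell^1=\varnothing$. So in infinite dimension the two notions of strict convexity can differ even when the domain is a linear subspace.
\end{example}

\section{Strictly convex functions on $\RR^n$}\label{s:main}

For a domain $D\subseteq\RR^n$, let $\FF(D)$ be the set of faces $F\neq D$ of $D$ with $\dim F\geq1$. These are our two main results.

\begin{theorem}\label{t:main}
Let $D\subseteq\RR^n$ be a domain with more than one point. Then, in $\Gamma(D)$, the set $\SC(D)$ is
\begin{enumerate}
\item\label{m1} $\bPi^0_2$-complete if $\FF(D)$ is empty;
\item\label{m2} $\bPi^0_3$-complete if $\FF(D)$ is nonempty and at most countable;
\item\label{m3} $\bPi^1_1$-complete if $\FF(D)$ is uncountable.
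\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:dim}
In $\Gamma_0(\RR^n)$, the set $\SC_n$ is $\bPi^0_2$-complete for $n=1$, $\bPi^0_3$-complete for $n=2$, and $\bPi^1_1$-complete for $n\geq3$.
\end{theorem}

We establish the upper bounds first and then construct the reductions.

\subsection{Upper bounds}

\begin{lemma}\label{l:upper}
The set $\AS_n$ is $G_\delta$, and the set $\SC_n$ is coanalytic.
\end{lemma}

\begin{proof}
By Fact~\ref{f:blw}\ref{f:blw1}, $f\in\AS_n$ if and only if, for every $k\geq1$, the minimum of $\Delta_{e_1f}$ on the compact set $\{(x,y)\mid\|x\|,\|y\|\leq k,\ \|x-y\|\geq1/k\}$ is positive. Each of these conditions is open by Fact~\ref{f:epi}\ref{f:epi1}. The complement of $\SC_n$ is the projection of
\[
\{(f,x,y)\mid x\neq y,\ f(x)<\infty,\ f(y)<\infty,\ \Delta_f(x,y)=0\},
\]
which is Borel because $(f,x)\mapsto f(x)$ is lsc.
\end{proof}

\begin{lemma}\label{l:faces}
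A function $f\in\Gamma(D)$ is strictly convex if and only if $\partial(f+\iota_F)$ is strictly monotone for every $F\in\FF(D)\cup\{D\}$. Under each map $\Gamma(D)\to\Gamma(F):f\mapsto f+\iota_F$, preimages of open sets are $F_\sigma$. Consequently, if $\FF(D)$ is at most countable, then $\SC(D)$ is $F_{\sigma\delta}$ in $\Gamma(D)$.
\end{lemma}

\begin{proof}
By Fact~\ref{f:faces}, $f+\iota_F=f+\iota_{\aff F}\in\Gamma(F)$. This function is strictly convex when $f$ is. Conversely, if $[x,y]$ is flat for $f$, then $\left]x,y\right[\subseteq\reli F\subseteq\dom\partial(f+\iota_F)$ for some $F\in\FF(D)\cup\{D\}$, so $f+\iota_F\notin\AS_n$. With Fact~\ref{f:blw}\ref{f:blw1}, this gives the first assertion.

By Fact~\ref{f:epi}\ref{f:epi2}, a countable subbase of $\Gamma(F)$ is formed by the sets $\{g\mid r<g(x)<s\}$, with $r,s$ rational and $x$ in a countable dense subset of $\reli F$. Their preimages are $F_\sigma$, since $f\mapsto f(x)$ is lsc. This gives the second assertion. The third follows because $\AS_n$ is $G_\delta$.
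\end{proof}

In the plane, the same bound holds although the domain and its faces vary with $f$.

\begin{lemma}\label{l:plane}
The set $\SC_2$ is $F_{\sigma\delta}$.
\end{lemma}

\begin{proof}
Fix rationals $p<q$ and an integer $k\geq1$. Let $Z$ consist of the triples $(f,x,y)$ such that $x\in\{p\}\times[-k,k]$, $y\in\{q\}\times[-k,k]$, $f(x)\leq k$, $f(y)\leq k$, and $\dom f$ lies on or above the line through $x$ and $y$. The set $Z$ is closed. Indeed, the two bounds pass to the limit by lower semicontinuity, and if $f_i\to f$, then each point of $\dom f$ is a limit of points of $\dom f_i$.

For $(f,x,y)\in Z$, the points $x$ and $y$ are the lowest points of $\dom f$ with abscissae $p$ and $q$, so they are determined by $f$. They range over compact sets. Hence the projection $Z'$ of $Z$ to $\Gamma_0(\RR^2)$ is closed, and $x=x_f$ and $y=y_f$ are continuous functions of $f\in Z'$. It follows that $f\mapsto f(x_f)+f(y_f)$ and $f\mapsto2f((x_f+y_f)/2)$ are real-valued and lsc on $Z'$. The set where the first exceeds the second is
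\[
\bigcup_{r\in\mathbb Q}\big\{f\in Z'\ \big|\ f(x_f)+f(y_f)>r\geq2f((x_f+y_f)/2)\big\},
\]
which is $F_\sigma$. Thus $W:=\{f\in Z'\mid[x_f,y_f]\text{ is flat for }f\}$ is $G_\delta$.

Carry this out for all $p,q,k$, and in each of the four coordinate systems obtained by rotating through multiples of $\pi/2$. We get countably many $G_\delta$ sets $W$, all disjoint from $\SC_2$. Now let $f\in\AS_2\setminus\SC_2$. A flat segment of $f$ misses $\inte\dom f$. So some line through its midpoint has $\dom f$ on one side, and this line contains the segment. In one of the four systems, the line is not vertical and $\dom f$ lies on or above it. Shrinking the segment so that its endpoints have rational abscissae, we see that $f$ belongs to one of the sets $W$. Hence $\SC_2=\AS_2\setminus\bigcup W$ is $F_{\sigma\delta}$.
\end{proof}

\subsection{Reductions along one segment}

\begin{lemma}\label{l:one}
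Let $S$ be a segment in a domain $D\subseteq\RR^n$.
\begin{enumerate}
\item\label{o1} Every $G_\delta$ set $P\subseteq\CC$ has a reduction to $\SC(D)$ in $\Gamma(D)$.
\item\label{o2} If $S\cap\reli D=\varnothing$, then so does every $F_{\sigma\delta}$ set $P\subseteq\CC$.
\end{enumerate}
In both cases, all flat segments of the functions $f_\alpha$ can be made to lie in $S$.
\end{lemma}

\begin{proof}
Take $h$ from Lemma~\ref{l:h} with $L=S$, and an affine function $\tau:\RR^n\to\RR$ with $\tau(S)=[0,1]$. For $j\geq1$ put $I_j:=\left]2^{-j},2^{1-j}\right[$ and
\[
\psi_j(t):=\int_{I_j}\big(\max\{t,r\}-1\big)\,dr\qquad(t\in\RR).
\]
The function $\psi_j$ is convex, nonpositive on $[0,1]$, strictly convex on $I_j$, and affine on each $I_i$ with $i\neq j$. For a sequence $c=(c_j)$ in $[0,1]$, let $q_c:=\sum_jc_j\,\psi_j\circ\tau$. Since $\sum_j|\psi_j(t)|\leq|t|+1$, the function $q_c$ is finite and convex, $|q_c|\leq|\tau|+1$, and $q_c(x)$ is continuous in $c$ for the product topology. Moreover, $q_c$ is strictly convex on $S$ if and only if every $c_j$ is positive.

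\ref{o1}: Write $P=\bigcap_j\{g_j>0\}$ with $g_j:\CC\to[0,1]$ continuous, and put $g:=(g_j)_j$. The functions $f_\alpha:=h+q_{g(\alpha)}$ depend continuously on $\alpha$ by Fact~\ref{f:epi}\ref{f:epi2}. Their flat segments lie in $S$, where $h=0$. So they form a reduction.

\ref{o2}: Write $P=\bigcap_j\bigcup_iP_{j,i}$ with $P_{j,i}$ closed. The functions $g_j:=\sup_{i\geq1}2^{-i}\mathbf1_{P_{j,i}}$ are upper semicontinuous (usc), and $P=\bigcap_j\{g_j>0\}$. Choose continuous $g_j^k:\CC\to[0,1]$, $k\geq0$, that decrease to $g_j$ as $k\to\infty$. Put $g:=(g_j)_j$ and $g^k:=(g_j^k)_j$. By \cite[Theorem~11.6]{Rock}, there is an affine function $\ell$ that is zero on $S$, nonnegative on $D$, and positive on $\reli D$. Define
\[
f_\alpha:=h+\sup_{k\geq0}\big(q_{g^k(\alpha)}-k\ell\big).
\]
The supremum is lsc, convex, and finite on $D$, so $f_\alpha\in\Gamma(D)$. At $x\in\reli D$, only the indices $k\leq2(|\tau(x)|+1)/\ell(x)$ matter. Hence $f_\alpha(x)$ is continuous in $\alpha$, and so is $f_\alpha$ by Fact~\ref{f:epi}\ref{f:epi2}. The flat segments of $f_\alpha$ lie in $S$. On $S$ we have $h=\ell=0$ and $\psi_j\circ\tau\leq0$, so $q_{g^k(\alpha)}$ increases to $q_{g(\alpha)}$, and $f_\alpha=q_{g(\alpha)}$. Thus $f_\alpha$ is strictly convex if and only if $\alpha\in P$.
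\end{proof}

\subsection{Reductions along a Cantor set of segments}

The faces of $D$ need not be closed or exposed, and they may overlap. We first extract a family of segments that they separate.

\begin{lemma}\label{l:cantor}
Let $f_0\in\Gamma(D)$ and suppose that $\FF(D)$ is uncountable. Then there are continuous maps $a,b:\CC\to\RR^n$ and faces $F_\theta\in\FF(D)$, $\theta\in\CC$, such that each $S_\theta:=[a(\theta),b(\theta)]$ is a segment,
\[
S_\theta\subseteq F_\theta,\qquad S_\eta\cap F_\theta=\varnothing\quad(\eta\neq\theta),
\]
and $f_0$ is bounded above on $\bigcup_\theta S_\theta$.
\end{lemma}

\begin{proof}
The set $D$ is $\sigma$-compact, being the union of the closed sets $\{f_0\leq k\}$. For $x\in D$, let $F(x)$ be the face whose relative interior contains $x$. For $x,y\in D$, one has $F(x)=F(y)$ if and only if both $x+(x-y)/k$ and $y+(y-x)/k$ lie in $D$ for some $k\geq1$. This is a Borel condition. Also, $\dim F(x)\geq m$ if and only if $x$ is the barycenter of $m+1$ affinely independent points of $D$, and such $x$ form a $\sigma$-compact set. Hence, for integers $\beta$ and $1\leq m<\dim D$, the set
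\[
X_{m,\beta}:=\{(a,b)\mid a\neq b,\ f_0(a)\leq\beta,\ f_0(b)\leq\beta,\ F(a)=F(b),\ \dim F(a)=m\}
\]
is Borel. Each member of $\FF(D)$ equals $F(a)$ for a pair $(a,b)$ in one of these countably many sets. So, on some $X_{m,\beta}$, the Borel equivalence relation given by $F(a)=F(a')$ has uncountably many classes. Fact~\ref{f:dst}\ref{f:silver} provides a continuous map $\theta\mapsto(a(\theta),b(\theta))\in X_{m,\beta}$ for which the faces $F_\theta:=F(a(\theta))$ are distinct. They all have dimension $m$. By Fact~\ref{f:faces}, $F_\theta$ therefore misses $\reli F_\eta\supseteq S_\eta$ when $\eta\neq\theta$.
\end{proof}

Fix such a family for the rest of this subsection. Put
\[
x_{\theta,t}:=(1-t)a(\theta)+tb(\theta),\qquad K:=\bigcup_\theta S_\theta,\qquad L:=\conv K.
\]
The map $(\theta,t)\mapsto x_{\theta,t}$ is a continuous bijection of $\CC\times[0,1]$ onto $K$, hence a homeomorphism. Thus $K$ is a compact subset of $D\setminus\reli D$, and each segment in $K$ lies in a single $S_\theta$. The set $L$ is compact and $f_0$ is bounded above on it. Take $\varphi$ and $h$ from Lemma~\ref{l:h}. The next lemma lets us prescribe the curvature on each $S_\theta$ separately.

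\begin{lemma}\label{l:envelope}
Let $\gamma:\RR^n\to[0,1]$ be usc and zero outside $L$, and put $c_\gamma:=\conv(h+\gamma\varphi)$. Then $c_\gamma\in\Gamma(D)$ and
\begin{equation}\label{e:squeeze}
\varphi\leq c_\gamma\leq h+\gamma\varphi\leq h.
\end{equation}
If $\gamma$ is constant on $S_\theta$, then $c_\gamma=\gamma\varphi$ on $S_\theta$.
\end{lemma}

\begin{proof}
The function $\gamma\varphi=-\gamma\max\{-\varphi,0\}$ is lsc and nonpositive. Hence $p:=h+\gamma\varphi$ is lsc with domain $D$. It equals $\gamma\varphi$ on $L$ and $h$ elsewhere, so $p\geq\varphi$. This gives \eqref{e:squeeze}. The convex hull of a proper, lsc, supercoercive function on $\RR^n$ is lsc \cite[Corollary~3.47]{RW}, so $c_\gamma\in\Gamma(D)$.

Suppose that $\gamma$ has the constant value $r$ on $S_\theta$. By Fact~\ref{f:faces}, each point of $F_\theta\cap L$ is a convex combination of points of $F_\theta\cap K=S_\theta$. Thus $F_\theta\cap L=S_\theta$. On $S_\theta$ we have $p=r\varphi$, and on $F_\theta\setminus S_\theta$ we have $p=h\geq\max\{\varphi,0\}\geq r\varphi$. Now let $x\in S_\theta$ be a convex combination $\sum_it_ix_i$ of points of $D$ with positive weights. All $x_i$ lie in $F_\theta$, so
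\[
\sum_it_ip(x_i)\geq r\sum_it_i\varphi(x_i)\geq r\varphi(x)=p(x).
\]
Taking the infimum over such combinations gives $c_\gamma(x)=r\varphi(x)$.
\end{proof}

\begin{lemma}\label{l:w}
There is $w\in\Gamma(D)$ that vanishes on $K$ and whose flat segments all lie in $K$.
\end{lemma}

\begin{proof}
For $j\geq1$, let $E_j:=\{x\in L\mid\dist(x,K)\geq1/j\}$ and $w_j:=c_\gamma$ with $\gamma=\mathbf1_{E_j}$. By Lemma~\ref{l:envelope}, $w_j=0$ on $K$, $w_j=\varphi$ on $E_j$, and $-R^2\leq w_j\leq h$. Hence $w:=h+\sum_j2^{-j}w_j$ belongs to $\Gamma(D)$ and vanishes on $K$. A flat segment of $w$ is flat for $h$, so it lies in $L$. If it had a point outside $K$, then a subsegment would lie in some $E_j$, where $w_j=\varphi$. This is impossible, since $\varphi$ is strictly convex.
\end{proof}

\begin{lemma}\label{l:many}
If $\FF(D)$ is uncountable, then every coanalytic set $P\subseteq\CC$ has a reduction to $\SC(D)$ in $\Gamma(D)$ for which all flat segments of the functions $f_\alpha$ lie in $K$.
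\end{lemma}

\begin{proof}
\emph{Step 1: coding branches as zeros.} Take $T_\alpha$ from Fact~\ref{f:dst}\ref{f:trees}. For $\theta\in\CC$, let $s(\theta)$ list the lengths of the possibly empty blocks of zeros that precede the successive ones of $\theta$. Every finite or infinite sequence of nonnegative integers arises in this way. Let $N(\alpha,\theta)$ be the number of nonempty finite initial segments of $s(\theta)$ that belong to $T_\alpha$, and put
\[
g(\alpha,\theta):=2^{-N(\alpha,\theta)},\qquad\text{where }2^{-\infty}:=0.
\]
Then $g(\alpha,\theta)=0$ exactly when $s(\theta)$ is an infinite branch of $T_\alpha$. Hence
\begin{equation}\label{e:P}
\alpha\in P\quad\Leftrightarrow\quad(\forall\theta\in\CC)\ g(\alpha,\theta)>0.
\end{equation}
Let $\theta^k$ agree with $\theta$ in the first $k$ digits and be zero afterwards. The functions $(\alpha,\theta)\mapsto g(\alpha,\theta^k)$ are continuous and decrease to $g$ as $k\to\infty$. In particular, $g$ is usc.

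\emph{Step 2: the functions.} Let $\gamma_\alpha$ equal $g(\alpha,\theta)$ on each $S_\theta$, and $0$ outside $K$. It is usc. With $w$ from Lemma~\ref{l:w}, define
\[
f_\alpha:=w+c_{\gamma_\alpha}\in\Gamma(D).
\]
Every flat segment of $f_\alpha$ lies in $K$, hence in some $S_\theta$. On $S_\theta$ we have $f_\alpha=g(\alpha,\theta)\varphi$ by Lemma~\ref{l:envelope}. So, by \eqref{e:P}, $f_\alpha$ is strictly convex if and only if $\alpha\in P$.

\emph{Step 3: continuity in $\alpha$.} Fix $v\in\RR^n$. Since $h+\gamma_\alpha\varphi=\min\{h,\gamma_\alpha\varphi+\iota_K\}$, we have $c_{\gamma_\alpha}^*(v)=\max\{h^*(v),m(\alpha)\}$, where $h^*(v)$ is finite and
\[
m(\alpha):=\sup_{(\theta,t)\in\CC\times[0,1]}\Phi(\alpha,\theta,t),\qquad
\Phi(\alpha,\theta,t):=\scal{v}{x_{\theta,t}}+g(\alpha,\theta)\,|\varphi(x_{\theta,t})|.
\]
The function $\Phi$ is bounded and usc, and $\CC\times[0,1]$ is compact, so $m$ is finite and usc. On the other hand, $\Phi(\alpha,\theta^k,t)\to\Phi(\alpha,\theta,t)$ as $k\to\infty$. Thus $m$ is the supremum over $\theta,k,t$ of the continuous functions $\Phi(\cdot,\theta^k,t)$, and so it is also lsc. Hence $c_{\gamma_\alpha}^*(v)$ is finite and continuous in $\alpha$ for every $v$. By Fact~\ref{f:epi}\ref{f:epi2} with domain $\RR^n$, the map $\alpha\mapsto c_{\gamma_\alpha}^*$ is continuous. By Fact~\ref{f:epi}\ref{f:epi1}, so is $\alpha\mapsto c_{\gamma_\alpha}$. Adding $w$ preserves pointwise convergence on $\reli D$, so $\alpha\mapsto f_\alpha$ is continuous.
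\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\ref{m1}: Here $D\setminus\reli D$ consists of extreme points, so $\SC(D)=\AS_n\cap\Gamma(D)$ by Theorem~\ref{t:domains}. Apply Lemmas~\ref{l:upper} and \ref{l:one}\ref{o1}.

\ref{m2}: A member of $\FF(D)$ contains a segment and misses $\reli D$. Apply Lemmas~\ref{l:faces} and \ref{l:one}\ref{o2}.

\ref{m3}: Apply Lemmas~\ref{l:upper} and \ref{l:many}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dim}]
The upper bounds follow from Fact~\ref{f:blw}\ref{f:blw3} and Lemmas~\ref{l:upper} and \ref{l:plane}. The reductions come from Theorem~\ref{t:main}. Take $D=\RR$ for $n=1$, and $D=[0,1]^2$ for $n=2$. For $n\geq3$, take the product of the closed unit disc with $[0,1]^{n-2}$. It has a face $\{z\}\times[0,1]^{n-2}$ for each $z$ on the unit circle.
\end{proof}

\section{Legendre functions}\label{s:legendre}

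One might hope that derivatives of higher order would give a simpler criterion when they exist. They do not.

\begin{definition}
We call $f\in\Gamma_0(\RR^n)$ a \emph{smooth Legendre function} if it is supercoercive, $\dom\partial f=\inte\dom f$, and $f$ is $C^\infty$ with positive definite Hessian on $\inte\dom f$.
\end{definition}

For such $f$, the subdifferential is a strictly monotone $C^\infty$ diffeomorphism of $\inte\dom f$ onto $\RR^n$. Accordingly, $f^*$ is finite and $C^\infty$ with positive definite Hessian everywhere.

\begin{theorem}\label{t:legendre}
If $\inte D\neq\varnothing$, then the reductions in Theorem~\ref{t:main}\ref{m2} and \ref{m3} can be chosen to consist of smooth Legendre functions.
\end{theorem}

Let $U\subseteq\RR^n$ be open and convex. Call a family $(u_\alpha)_{\alpha\in\CC}$ of real functions on $U$ \emph{admissible} if $(\alpha,x)\mapsto u_\alpha(x)$ is continuous and, on each closed ball in $U$, the $u_\alpha$ are strongly convex with a common modulus. The following lemma adapts the argument of \cite{Ric,GW} to such families.

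\begin{lemma}\label{l:smooth}
Let $(u_\alpha)$ be admissible and let $\delta:U\to\left]0,\infty\right[$ be continuous. Then there is an admissible family $(\tilde u_\alpha)$ of $C^\infty$ functions with $|\tilde u_\alpha-u_\alpha|\leq\delta$.
\end{lemma}

\begin{proof}
Choose a locally finite family of closed balls $B_j\subseteq U$, $j\geq1$, and smaller concentric open balls $B_j'$ that cover $U$. We modify the family on $B_1,B_2,\dots$ in turn.

At step $j$, let $(u_\alpha)$ be the current admissible family, and let $\mu>0$ be a common modulus on a slightly larger ball than $B_j$. Choose a $C^\infty$ function $\chi:\RR^n\to[-1,1]$ equal to $1$ on $B_j'$ and to $-1$ near the boundary of $B_j$. Choose $\varepsilon>0$ with $\varepsilon\|\nabla^2\chi\|\leq\mu/2$ and $2\varepsilon\leq2^{-j}\delta$ on $B_j$. By uniform continuity, convolution with one sufficiently narrow mollifier gives $C^\infty$ functions $\bar u_\alpha$ that are $\mu$-strongly convex and satisfy $|\bar u_\alpha-u_\alpha|\leq\varepsilon/2$ on $B_j$, for all $\alpha$. Put $z_\alpha:=\bar u_\alpha+\varepsilon\chi$.

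Let $\kappa$ be a convex $C^\infty$ function on $\RR$ with $\kappa(r)=|r|$ for $|r|\geq\varepsilon/2$, and let $M(s,t):=(s+t+\kappa(s-t))/2$. The function $M$ is $C^\infty$, convex, and nondecreasing in each variable. It satisfies $M(s+c,t+c)=M(s,t)+c$, and it equals $\max\{s,t\}$ when $|s-t|\geq\varepsilon/2$. Replace $u_\alpha$ on $B_j$ by $M(u_\alpha,z_\alpha)$. This function is $(\mu/2)$-strongly convex on $B_j$, because both its arguments are. It equals $u_\alpha$ near the boundary of $B_j$, equals $z_\alpha$ on $B_j'$, and differs from $u_\alpha$ by at most $3\varepsilon/2\leq2^{-j}\delta$. So the new family is admissible, and it is $C^\infty$ on $B_j'$ and wherever the old one was.

On each compact subset of $U$, only finitely many steps change anything. The limit family has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:legendre}]
Put $U:=\inte D$. Let $(f_\alpha)$ be the reduction from Lemma~\ref{l:one}\ref{o2} or Lemma~\ref{l:many}. All its flat segments lie in one nonempty compact set $K\subseteq D\setminus U$. Let $\varphi=\|\cdot\|^2-R^2$ be negative on $K$. The function $\delta:=\dist(\cdot,\RR^n\setminus U)$ is concave on $\overline U$. Hence $-\sqrt\delta$ and
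\[
\sigma:=\sum_{k\geq1}2^{-k}\max\{\varphi,-k\delta\}
\]
are continuous on $\RR^n$ and convex on $\overline U$, and both vanish on $K$. On any closed ball in $U$, the $k$th maximum equals $\varphi$ for large $k$, so $\sigma$ is strongly convex there. By Fact~\ref{f:epi}\ref{f:epi2}, the functions $u_\alpha:=f_\alpha+\sigma-\sqrt\delta\in\Gamma(D)$ therefore form an admissible family on $U$. Apply Lemma~\ref{l:smooth}, and let $\tilde f_\alpha$ be $\tilde u_\alpha$ on $U$ and $u_\alpha$ elsewhere.

Then $\tilde f_\alpha=u_\alpha+r_\alpha$, where $|r_\alpha|\leq\delta$ and so $r_\alpha$ is continuous on $\RR^n$. Thus $\tilde f_\alpha$ is lsc with domain $D$. It is supercoercive, because $f_\alpha$ has an affine minorant, $\sigma\geq\varphi$, and $\delta$ grows at most linearly. Fix $z\in U$. For $x\in D$ and $0<t\leq1$, put $x_t:=x+t(z-x)\in U$. By \cite[Corollary~7.5.1]{Rock}, $u_\alpha(x_t)\to u_\alpha(x)$ as $t\downarrow0$, and hence $\tilde f_\alpha(x_t)\to\tilde f_\alpha(x)$. The convexity inequality for $\tilde f_\alpha$ therefore extends from $U$ to $D$. So $\tilde f_\alpha\in\Gamma(D)$, and $\alpha\mapsto\tilde f_\alpha$ is continuous by Fact~\ref{f:epi}\ref{f:epi2}.

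If $x\in D\setminus U$, then $t\delta(z)\leq\delta(x_t)\leq t\|z-x\|$. By convexity of $f_\alpha+\sigma$, there is a constant $c$ with
\[
\tilde f_\alpha(x_t)-\tilde f_\alpha(x)\leq ct-\sqrt{t\delta(z)}\qquad(0<t\leq1).
\]
Hence $\partial\tilde f_\alpha(x)=\varnothing$, and $\tilde f_\alpha$ is a smooth Legendre function.

Finally, a flat segment of $\tilde f_\alpha$ lies in $D\setminus U$, where $\tilde f_\alpha=f_\alpha+\sigma$, so it is flat for $f_\alpha$. A flat segment of $f_\alpha$ lies in $K$, where $\tilde f_\alpha=f_\alpha$. Thus $\tilde f_\alpha$ is strictly convex if and only if $f_\alpha$ is.
\end{proof}

\section{Perspectives and an open problem}\label{s:persp}

The Moreau envelope converts almost strict convexity into strict convexity. It is natural to look for a regularization that works in the other direction, so that strict convexity could again be checked by strict monotonicity. We allow countably many. A \emph{monotonicity test} on $\Gamma(D)$ is a sequence of maps $\Psi_k:\Gamma(D)\to\Gamma_0(\RR^{n_k})$ such that
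\[
f\text{ is strictly convex}\quad\Leftrightarrow\quad(\forall k)\ \partial(\Psi_kf)\text{ is strictly monotone}.
\]

\begin{corollary}
Let $D\subseteq\RR^n$ be a domain. A monotonicity test with continuous maps exists if and only if $\FF(D)$ is empty. One with Borel maps exists if and only if $\FF(D)$ is at most countable.
\end{corollary}

\begin{proof}
By Lemma~\ref{l:upper}, a continuous test makes $\SC(D)$ a $G_\delta$ subset of $\Gamma(D)$, and a Borel test makes it Borel. Necessity thus follows from Theorem~\ref{t:main}. For sufficiency, use the identity map (Theorem~\ref{t:domains}) and the maps $f\mapsto f+\iota_F$ (Lemma~\ref{l:faces}), respectively.
\end{proof}

Properties such as strong and uniform convexity are certified by an auxiliary object, namely a constant or a modulus. In general strict convexity has no certificate of this kind.

\begin{corollary}\label{c:certificate}
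Let $D\subseteq\RR^n$ be a domain with $\inte D\neq\varnothing$ and $\FF(D)$ uncountable. Let $Z$ be a Polish space and let $\mathcal B\subseteq\Gamma_0(\RR^n)\times Z$ be Borel. Then the equivalence
\[
f\text{ is strictly convex}\quad\Leftrightarrow\quad(\exists z\in Z)\ (f,z)\in\mathcal B
\]
fails for some smooth Legendre function $f$ with domain $D$.
\end{corollary}

\begin{proof}
The right side defines an analytic set. If the equivalence held for all such $f$, then Theorem~\ref{t:legendre} would make every coanalytic subset of $\CC$ analytic.
\end{proof}

The conjugate, the Moreau envelopes, and the proximal mappings depend continuously on $f$. So does the subdifferential under graphical convergence, by Attouch's theorem \cite[Theorem~12.35]{RW}. Corollary~\ref{c:certificate} therefore covers Borel conditions on any of them. In this sense, the universal quantifier over pairs of points in Theorem~\ref{t:prox} cannot be removed when $n\geq3$.

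Theorems~\ref{t:prox} and \ref{t:domains} hold in every Hilbert space, whereas Theorem~\ref{t:main} uses finite dimension throughout. The results on norms in \cite{Kau,Bos} suggest that the trichotomy collapses for infinite-dimensional domains.

\begin{openprob}
Give $\Gamma_0(\ell^2)$ the topology of Mosco convergence. Is $\SC(D)$ non-Borel in $\Gamma(D)$ for every infinite-dimensional domain $D\subseteq\ell^2$?
\end{openprob}

\end{document}
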